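# Probes versus Memory in Delay Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of her lookahead does a player in a delay game have to read? We allow a finite-state strategy $p$ reads per round from a read-only input and determine the memory it needs in the worst case, up to factors polynomial in $p$ and in the size of the specification. If a game given by a deterministic parity automaton can be won with constant lookahead $d$, then it can be won with lookahead at most $d+2d^{1-1/p}$ by reading at $p$ fixed offsets and storing $d^{1/p}$ bits, up to such factors. Conversely, for $d=2^n+1$ we construct a safety automaton with $O(n)$ states and alphabets of size $O(n^2)$ whose game can be won with lookahead $d$, but requires $\Omega(d^{1/p}/p^3)$ bits for every $p$. This holds even if the reads are adaptive and an arbitrary constant lookahead is granted. For reachability automata with $N$ states and alphabets of polynomial size, $\Theta(N/\log N)$ reads per round are necessary and sufficient in the worst case to win with polynomially many bits.

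## 1 Introduction

How much of her lookahead does a player in a delay game have to read? In such a game, Player $I$ and Player $O$ each produce an infinite word, and Player $O$ wins if the pair of words satisfies a given specification. She may lag behind by $d-1$ letters, so she knows part of the future when she moves. For $\omega$-regular specifications, the lookahead $d$ may have to be exponential in the size of the automaton [9]. It is therefore costly both to store the lookahead and to scan it in every round.

Zimmermann [14] proposed two notions of finite-state strategy for these games. A *delay-oblivious* strategy sees each input letter once, on arrival, and has to remember whatever it needs later. A *delay-aware* strategy is handed two entire blocks of input whenever it has to produce a block of output. For parity automata, his constructions yield doubly-exponentially many states for the first notion and exponentially many for the second. He points out that the second count leaves out the cost of the transition and output functions, whose domains consist of entire blocks.

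We view the two notions as the ends of a scale. The lookahead sits in a read-only buffer, and a strategy may inspect $p$ of its letters per round. The positions are either at fixed offsets, which we call *taps*, or chosen adaptively, in which case we speak of *probes*. A delay-oblivious strategy has one tap, while a delay-aware one has free access to the buffer.

A small amount of access can make a large difference. Copying the input with lookahead $d$ takes $d$ bits of memory if only the newest letter is visible, but a single tap at the other end of the buffer reduces this to one bit. One might hope that a few well-chosen reads always give the savings of delay-aware strategies. We show that they do not, and we determine what they do achieve.

- **Upper bound (Theorem 1).** Suppose Player $O$ wins with constant lookahead $d$, where the winning condition is given by a deterministic parity automaton with state set $Q$ and $k$ colors. Then she wins with $p$ taps, lookahead at most $d+2d^{1-1/p}$, and $O(d^{1/p}(p|Q|^2k+\log|\Sigma_I|))$ bits of memory, where $\Sigma_I$ is the input alphabet.
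- **Lower bound (Theorem 2).** There is a safety automaton with $3n+5$ states, over alphabets of size $O(n^2)$, whose game she wins with lookahead $d=2^n+1$. For every $p$ and every constant lookahead, each winning strategy with $p$ probes has more than $d^{1/p}/(32(p+1)^3)$ bits.

Thus the worst-case exponent is exactly $1/p$, and neither adaptivity nor additional constant lookahead improves it. In particular, every constant number of probes leaves the worst-case number of *states* doubly-exponential. The lower bound also applies if probes are counted on average. As in [14], we count states and do not charge for the tables describing a strategy.

After fixing notation in Section 2, we define probing strategies in Section 3. The upper and lower bounds are proved in Sections 4 and 5. In Section 6, we draw consequences for reachability conditions and for implementations of delay-aware strategies. Section 7 lists open questions.

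**Related Work.** Delay games go back to Hosch and Landweber [8]. Holtmann, Kaiser, and Thomas [7] showed that constant lookahead suffices for $\omega$-regular conditions, and Klein and Zimmermann [9] proved exponential upper and lower bounds on it. We borrow two tools from this line of work: abstracting input words by their effect on the automaton, and the "bad pairs" of [9], which let a small automaton bound an exponential length. The closest work is [14] and its extension by Winter and Zimmermann [13]. The latter also studies succinct implementations of delay-aware strategies and a tradeoff between block size and memory. To the best of our knowledge, the number of accesses to the lookahead has not been studied as a resource.

Recovering a path from intermediate checkpoints is a classical way to save space [5, 6]. In particular, Grice, Hughey, and Speck [4] use several levels of checkpoints to reduce the memory for sequence alignment to a root of the input length. Our upper bound combines this idea with a game on summaries, and schedules it at fixed offsets. Raszyk, Basin, and Traytel [12] simulate functional nondeterministic transducers by deterministic ones with several one-way heads. Their heads move independently, and no bound on the reads between two outputs is required.

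Our lower bound uses two known principles. As in the method of Borodin and Cook [1], we fix the memory state at the start of a time interval and bound what can be output correctly from it. As in the information transfer method of Pătraşcu and Demaine [11], applied to online problems by Clifford and Jalsenius [2], we add up contributions over a tree of time intervals. To obtain the exact exponent, we need a game with a logarithmic number of states in which every level of the tree costs almost a full pass over the input.

## 2 Preliminaries

Positions of words start at $0$. Intervals are sets of integers, $\log$ is the binary logarithm, and $\ln$ is the natural one.

**$\omega$-automata.** All automata are deterministic and complete, and read pairs $(\alpha,\beta)\in\Sigma_I^\omega\times\Sigma_O^\omega$ letter by letter. We write $Q$ for the set of states, $q_I$ for the initial state, and $\delta$ for the transition function. A *parity automaton* has a coloring $\Omega\colon Q\to C\subseteq\mathbb N$ and accepts if the largest color seen infinitely often is even. A transition has the color of its source. A *safety automaton* accepts if its run avoids a rejecting sink, and a *reachability automaton* accepts if its run visits a target set. Both can be turned into parity automata with the same states and two colors.

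**Delay Games.** Let $d\ge1$ and $L\subseteq(\Sigma_I\times\Sigma_O)^\omega$. In the game $\Gamma_d(L)$ with *lookahead* $d$, Player $I$ picks $\alpha(0)\cdots\alpha(d-1)$ in round $0$ and $\alpha(i+d-1)$ in each round $i>0$. Player $O$ answers in round $i$ with $\beta(i)$. She wins if $(\alpha,\beta)\in L$. Her strategies are maps $\tau\colon\Sigma_I^+\to\Sigma_O$, and they prescribe $\beta(i)=\tau(\alpha(0)\cdots\alpha(i+d-1))$.

We use the following known results.

1. In a parity game on a finite graph, a player has a single positional strategy that wins from every vertex from which that player can win [3, 10].
2. For a parity automaton with $k$ colors, if Player $O$ wins with some lookahead, then she wins with lookahead $2^{O(|Q|^2k)}$ [14].
3. For a reachability automaton, if she wins with some lookahead, then she wins with lookahead at most $2^{|Q|}$ [9].

## 3 What Does a Strategy Read?

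A transducer implementing a delay-oblivious strategy performs one step per input letter. We keep this rhythm and only change what a step may see.

A *probing transducer* $\mathfrak T=(Z,z_I,(\theta_z)_{z\in Z},\lambda)$ consists of a finite set $Z$ of states, an initial state $z_I$, an output function $\lambda\colon Z\to\Sigma_O$, and a finite decision tree $\theta_z$ for each state. Each inner node of $\theta_z$ is labeled by an *offset* $o\in\mathbb N$ and has one child for each symbol of $\Sigma_I\cup\{\square\}$. The leaves are labeled by states.

On input $\alpha$, the transducer performs steps $t=0,1,2,\dots$. In step $t$, it traverses the tree of its current state. At a node with offset $o$ it *probes* position $t-o$ and branches on $\alpha(t-o)$, or on $\square$ if $t<o$. The leaf gives the next state.

In $\Gamma_d(L)$, we call step $i+d-1$ *round $i$*. The output $\beta(i)$ is the value of $\lambda$ at the state reached after round $i$. The first $d-1$ steps have negative round numbers, and they serve to process the long first move of Player $I$.

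We say that $\mathfrak T$ has

- $\log|Z|$ *bits* of memory,
- $p$ *probes* if all its trees have depth at most $p$, and
- $p$ *taps* if it has $p$ probes and at most $p$ different offsets occur in its trees.

**Example 1.** Delay-oblivious strategies are the probing transducers with a single tap at offset $0$. The condition $\beta=\alpha$ over $\{0,1\}$ is won with two states and a single tap at offset $d-1$.

**Example 2.** A delay-aware strategy with $m$ states and block length $D$ computes the $i$-th output block from its state and the input blocks $i$ and $i+1$. It can be run with lookahead $2D$ by a transducer with $2D$ probes and $O(mD|\Sigma_O|)$ states. This transducer stores the original state, a counter, and the current output letter, and it rereads both blocks in every round.

The definition permits offsets larger than $d-1$, that is, probes into the past. Our upper bound does not use them, and our lower bound holds in their presence.

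## 4 Computing Strategies with Few Taps

Fix a parity automaton $\mathfrak A$ with a set $C$ of $k$ colors. We proceed in two stages. First, Player $O$ decides only where the run of $\mathfrak A$ should be at the end of each block. Then each further tap refines these decisions to shorter pieces, until single letters are reached.

### 4.1 Summaries

The *summary* $r_w\subseteq Q\times C\times Q$ of a word $w\in\Sigma_I^+$ contains $(q,c,q')$ if, for some $w'\in\Sigma_O^{|w|}$, the run on $(w,w')$ from $q$ ends in $q'$ and its largest transition color is $c$. We then say that $w'$ *realizes* the triple. A summary takes $|Q|^2k$ bits.

**Remark 1.** Let $w=w_1\cdots w_B$ with all $w_i$ nonempty. Then $(q,c,q')\in r_w$ if, and only if, there are triples $(q_{i-1},c_i,q_i)\in r_{w_i}$ with $q_0=q$, $q_B=q'$, and $\max_i c_i=c$. We call such a sequence a *splitting* of $(q,c,q')$. In particular, $r_w$ and a splitting of each of its triples can be determined from $r_{w_1},\dots,r_{w_B}$.

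For $D,K\ge1$, let $R=\{r_w\mid w\in\Sigma_I^D\}$ and define a parity game $\mathcal G(D,K)$ as follows. The vertices of Player $O$ are the tuples $(q,r_0,\dots,r_{K-1})\in Q\times R^K$. At such a vertex, she picks a triple $(q,c,q')\in r_0$, which exists because $\mathfrak A$ is complete. This move has color $c$. Player $I$ then picks $r\in R$, and the play continues at $(q',r_1,\dots,r_{K-1},r)$. Player $O$ wins if the largest color she picks infinitely often is even.

**Lemma 1.** *Suppose Player $O$ wins $\Gamma_d(L(\mathfrak A))$ and $(K-1)D\ge d-1$. Then she has a positional strategy in $\mathcal G(D,K)$ that wins from every vertex with first component $q_I$.*

*Proof.* Let $\tau$ be winning in $\Gamma_d(L(\mathfrak A))$, and fix for each $r\in R$ a word of length $D$ with summary $r$. During a play of $\mathcal G(D,K)$, Player $O$ builds an input $\alpha$ by concatenating the words for the summaries seen so far.

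Before her move number $i\ge0$, she knows $(K+i)D\ge(i+1)D+d-1$ letters of $\alpha$. These determine the outputs of $\tau$ on $[0,(i+1)D)$. She picks the triple describing the resulting run of $\mathfrak A$ on $[iD,(i+1)D)$, which is a legal move. The entire run is accepting, so she wins the play. Positional determinacy yields the claim. ∎

### 4.2 Refining Summaries into Letters

**Theorem 1.** *Let $\mathfrak A$ be a parity automaton with state set $Q$ and $k$ colors such that Player $O$ wins $\Gamma_d(L(\mathfrak A))$, and let $p\ge1$. Then, for some $d'$ with $d\le d'\le d+2d^{1-1/p}$, she wins $\Gamma_{d'}(L(\mathfrak A))$ with a transducer that has $p$ taps, all at offsets below $d'$, and*

$$O\big(d^{1/p}\,(p\,|Q|^2k+\log|\Sigma_I|)\big)$$

*bits of memory.*

*Proof.* We choose the parameters, describe the transducer, and then verify it.

*Parameters.* Let $x=d^{1/p}$. There are $B_1,\dots,B_{p-1}\in\{\lfloor x\rfloor,\lceil x\rceil\}$ whose product $D$ satisfies $x^{p-1}/2<D\le x^{p-1}$. To find them, start with all factors equal to $\lfloor x\rfloor$ and raise them one at a time. Each change at most doubles the product, and the final product is at least $x^{p-1}$. Take the last product that does not exceed $x^{p-1}$.

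Put $B_p=K=\lceil(d-1)/D\rceil+1$, and let $D_j=B_1\cdots B_j$ for $0\le j\le p$. Thus $D_0=1$ and $D_{p-1}=D$. The new lookahead is $d'=D_p=KD$. It satisfies $d\le d'\le d+2D-2$, and every $B_j$ is at most $4x$.

For $0\le j<p$, a *$j$-piece* is an interval $[aD_j,(a+1)D_j)$ with $a\in\mathbb N$. The $(p-1)$-pieces are called *blocks*. Let $\sigma$ be the strategy for $\mathcal G(D,K)$ given by Lemma 1.

*Reading.* The transducer keeps a counter, which holds the round number $i$ while $i<0$ and holds $i\bmod D$ afterwards.

For $1\le j\le p$, tap $j$ has offset $d'-D_j$. In round $i$ it reads position $i+D_j-1$, so it passes over the input from left to right. For this tap, the transducer stores *list $j$*, which consists of the summaries of the last $B_j$ completely read $(j-1)$-pieces. It also stores the summary of the part of the next $(j-1)$-piece read so far. List $1$ holds the letters themselves rather than their summaries. By Remark 1, all this can be updated from the letter just read and the counter. We obtain the following invariant.

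> $(*)$ If $i\ge0$ is a multiple of $D_{j-1}$, then after the reads of round $i$, list $j$ describes the $B_j$ consecutive $(j-1)$-pieces that make up $[i,i+D_j)$.

*Planning.* When the round number reaches the start of a piece, that piece has a *target*, which is a triple in its summary. The transducer stores the target of the current block, a *plan* consisting of $B_j$ triples for each $1\le j<p$, and a state $q$ of $\mathfrak A$, initially $q_I$. After the reads of a round $i\ge0$, it does the following.

1. If $D$ divides $i$, then by $(*)$, list $p$ provides the summaries $r_0,\dots,r_{K-1}$ of the $K$ blocks starting at $i$. The triple $\sigma(q,r_0,\dots,r_{K-1})=(q,c,q')$ becomes the target of the block starting at $i$, and $q$ is replaced by $q'$.
2. For $j=p-1,\dots,1$ in this order: if $D_j$ divides $i$, then by $(*)$, list $j$ describes the $(j-1)$-pieces of the $j$-piece starting at $i$. The transducer splits the target of this $j$-piece according to Remark 1 and stores the result as plan $j$. Its entries are the targets of these $(j-1)$-pieces.
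3. The $0$-piece $\{i\}$ now has a target, and by $(*)$, the letter $\alpha(i)$ is the oldest entry of list $1$. The output is a letter realizing this target on $\alpha(i)$.

The counter identifies the current entry of each plan. Hence the output is a function of the state.

*Correctness.* Plan $j$ is overwritten only at the start of the next $j$-piece. By induction on $j$ and Remark 1, the output on every $j$-piece therefore realizes its target. The targets of the blocks are the moves of Player $O$ in a play of $\mathcal G(D,K)$ that starts with $q_I$ and is consistent with $\sigma$. So they describe the actual run of $\mathfrak A$, block by block. As $\sigma$ is winning, this run is accepting.

*Memory.* List $1$ takes $O(x\log|\Sigma_I|)$ bits. Each other list, with its partial summary, and each plan takes $O(x|Q|^2k)$ bits. The counter takes $O(1+\log d)=O(px)$ bits. Adding these up gives the bound. ∎

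For $p=1$, we have $D=1$ and $d'=d$, and the transducer stores the lookahead in a queue. This is the delay-oblivious construction of [14]. At the other end, the known bound on the lookahead gives the following.

**Corollary 1.** *If Player $O$ wins the game of a parity automaton with $k$ colors for some lookahead, then she wins it with $O(|Q|^2k)$ taps and a number of bits polynomial in $|Q|$ and $\log|\Sigma_I|$.*

## 5 Lower Bounds for Adaptive Probes

Each tap in Theorem 1 passes over the whole input on behalf of one scale of pieces. We now construct a game in which these passes cannot be shared. The input is divided into nested segments. On entering a segment, Player $O$ has to announce whether it contains a certain letter. Most segments do not, and to be sure of this she has to inspect almost all their positions. With little memory, she cannot carry the answers for many segments from one pass to the next.

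### 5.1 A Game of Nested Segments

Fix $n\ge1$. An input letter is a pair $(r,g)$ consisting of a *rank* $r\in\{0,\dots,n\}$ and a *flag* $g\in\{0,\dots,n\}\cup\{\bot\}$. The output alphabet is $\{0,\dots,n\}\cup\{\bot,!\}$.

A *$j$-segment* of an input starts at a position of rank at least $j$ and extends up to, but not including, the next such position. It is infinite if there is none. We call $j$ its *level* and regard segments of different levels as different. If two segments of different levels meet, then the one of smaller level is contained in the other.

A $j$-segment is *marked* if it contains a position with flag $j$. It is *exposed* if no segment of larger level that contains it is marked.

Player $O$ has to claim the exposed marked segments by outputting their level at their first position. The letter $!$ lets her escape if segments become too long. Formally, the safety automaton $\mathfrak A_n$ has the following $3n+5$ states:

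- a state $\mathsf{idle}$;
- states $(j,s)$ for $0\le j\le n$ and $s\in\{0,1\}$, where $s$ records whether flag $j$ has been seen in the currently claimed $j$-segment;
- states $\mathsf{esc}_j$ for $0\le j<n$;
- two sinks $\mathsf{acc}$ and $\mathsf{rej}$, of which only $\mathsf{rej}$ is rejecting.

The initial state is $(n,1)$. Consider a letter with rank $r$, flag $g$, and output $y$. From $\mathsf{esc}_j$, the automaton moves to $\mathsf{acc}$ if $r=j$, moves to $\mathsf{rej}$ if $r>j$, and stays otherwise. From $\mathsf{idle}$ and from the states $(j,s)$, it applies the following rules in order, stopping as soon as it reaches $\mathsf{rej}$ or some $\mathsf{esc}_j$.

1. *Escape.* If $y={!}$ and $r<n$, go to $\mathsf{esc}_r$.
2. *Close.* If the state is $(j,s)$ and $r\ge j$, go to $\mathsf{idle}$ if $s=1$, and to $\mathsf{rej}$ if $s=0$.
3. *Claim.* If the state is $\mathsf{idle}$ and $y$ is a number with $y\le r$, go to $(y,0)$.
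4. *Check.* Suppose $g\ne\bot$. If the state is $(g,s)$, go to $(g,1)$. If it is $(j,s)$ with $j>g$, stay. Otherwise, go to $\mathsf{rej}$.

Let $L_n=L(\mathfrak A_n)$.

**Lemma 2.** *Player $O$ wins $\Gamma_{2^n+1}(L_n)$.*

*Proof.* Following [9], a *bad pair* in a sequence of numbers consists of two equal entries with only smaller ones between them. A sequence over $\{0,\dots,n-1\}$ without a bad pair has length less than $2^n$. Indeed, $n-1$ occurs at most once, and induction applies to the parts on either side of it.

Player $O$ outputs $\bot$ until the first position of rank $n$, so the automaton stays in $(n,1)$. Now consider a position $t$ of rank $n$ that is reached in $\mathsf{idle}$ or in a state $(j,1)$. In round $t$, she knows the input up to position $t+2^n$. There are two cases.

Suppose one of the positions $t+1,\dots,t+2^n$ has rank $n$. Then she knows the entire $n$-segment starting at $t$. Within it, she outputs $j$ at the first position of each exposed marked $j$-segment, and $\bot$ elsewhere. These segments are pairwise disjoint. Every position with a flag $g\neq\bot$ lies in one of them of level at least $g$, namely in the marked segment of largest level containing that position. Hence all her claims take effect, neither Rule 2 nor Rule 4 rejects, and the next position of rank $n$ is again reached in $\mathsf{idle}$ or in a state $(j,1)$.

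Otherwise, the ranks of these $2^n$ positions contain a bad pair, at positions $u<u'$, say. She outputs $n$ at $t$, then $\bot$ up to position $u-1$, and $!$ at $u$. The automaton stays in states $(n,s)$ until it escapes at $u$, and it reaches $\mathsf{acc}$ at $u'$. ∎

Call an input *dyadic* if the rank of every position $t$ is the largest $j\le n$ such that $2^j$ divides $t$. The flags are arbitrary. The $j$-segments of a dyadic input are the intervals $[a2^j,(a+1)2^j)$.

**Lemma 3.** *Let $(\alpha,\beta)\in L_n$ with $\alpha$ dyadic, and let $v$ be an exposed $j$-segment. Then $\beta(\min v)=j$ if, and only if, $v$ is marked.*

*Proof.* In a dyadic input, after a position of rank $r<n$, the next position of rank at least $r$ has rank greater than $r$. So every escape leads to $\mathsf{rej}$, and the accepting run contains none.

Call a segment *claimed* if Rule 3 is applied with its level at its first position. Every claimed segment is marked, since otherwise Rule 2 rejects right after its end. Hence no claimed segment of level greater than $j$ meets $v$.

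Position $\min v$ has rank at least $j$, so every earlier claim of level at most $j$ is closed at that position at the latest. The initial state is closed at position $0$. Thus Rule 3 finds the automaton in $\mathsf{idle}$ at $\min v$, and $\beta(\min v)=j$ holds exactly if $v$ is claimed.

If $v$ is claimed, then it is marked. Conversely, if $v$ contains flag $j$, then by Rule 4 this flag lies in a claimed segment of level at least $j$. That segment can only be $v$. ∎

In particular, $\beta(0)$ depends on the flag at position $2^n-1$. So the lookahead in Lemma 2 is within one of the minimum.

### 5.2 Counting Probes

Fix an arbitrary lookahead. We say that a probing transducer is *accurate up to $T$* if, on every dyadic input, its output satisfies the conclusion of Lemma 3 for all exposed segments contained in $[0,T)$.

**Lemma 4.** *Let $p\ge1$ and $b\ge0$ with $pb\le n$, let $B=2^b$, and let $T$ be a positive multiple of $B^{p+1}$. Let $\mathfrak T$ be accurate up to $T$, with $m$ states, where*

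$$\log m\le \frac{B}{16(p+1)^3}.$$

*Then, on some dyadic input, $\mathfrak T$ makes at least $(p+\tfrac12)T$ probes in the rounds $0,\dots,T-1$.*

*Proof.* Accuracy forces two different outputs in round $0$ on suitable inputs. So $m\ge2$, and hence $b\ge1$. Put $\varepsilon=1/(4(p+1)^2)$. Since $\varepsilon\le1/16$ and $m\ge2$, we have $\varepsilon+\ln m\le\log m$. Therefore

$$\frac{\varepsilon+\ln m}{\varepsilon B}\le\frac1{4(p+1)}.\tag{1}$$

We bound the expected number of probes on a random dyadic input.

*The random input.* For $0\le h\le p+1$, a *node of height $h$* is an interval $[aB^h,(a+1)B^h)\subseteq[0,T)$. The nodes form a forest under inclusion, in which every inner node has $B$ children. A node of height $h\le p$ is an $hb$-segment.

Independently for each node $v$ of height at most $p$, choose $X_v\in v\cup\{*\}$ with

$$\Pr[X_v=*]=1-\varepsilon,\qquad \Pr[X_v=u]=\varepsilon/|v|\quad\text{for each }u\in v.$$

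Position $u$ receives the flag $hb$ for the largest $h$ such that $X_v=u$ for a node $v$ of height $h$. If there is no such node, its flag is $\bot$.

A node $w$ of height at least $1$ is *clear* if $X_v=*$ for all nodes $v\supseteq w$ of height at most $p$. There are at most $p$ such nodes, so

$$\Pr[w\text{ is clear}]\ge1-p\varepsilon.\tag{2}$$

If $w$ is clear, then each child $v$ of $w$ is exposed, and $v$ is marked exactly if $X_v\ne *$.

*Charging probes to nodes.* Let $v$ be a node with parent $w$. We charge to $v$ every probe of a position in $v$ made in a round $i$ with

$$\min w<i\le\min v.$$

The nodes containing a given position form a chain, and along this chain the intervals $(\min w,\min v]$ are disjoint. So each probe is charged at most once. All charged probes are made in the rounds $0,\dots,T-1$.

*The children of one node.* Fix a node $w$ with children $v_0,\dots,v_{B-1}$, listed from left to right, each of length $\ell$. Fix all random variables except $X_{v_1},\dots,X_{v_{B-1}}$ in such a way that $w$ is clear. For a value $x=(x_1,\dots,x_{B-1})$ of the remaining variables, define:

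- $z(x)$, the state of $\mathfrak T$ after round $\min w$;
- $U_a(x)$, the set of positions of $v_a$ that are not probed in the rounds $(\min w,\min v_a]$;
- $\mathrm{Box}(x)=A_1\times\dots\times A_{B-1}$, where $A_a=\{x_a\}$ if $x_a\ne*$, and $A_a=\{*\}\cup U_a(x)$ if $x_a=*$.

The state $z(x)$ may depend on $x$ in any way, which accounts for everything read earlier.

**Claim.** *If $x\ne y$ and $z(x)=z(y)$, then $\mathrm{Box}(x)$ and $\mathrm{Box}(y)$ are disjoint.*

Suppose that the boxes intersect, and let $\Delta=\{a\mid x_a\ne y_a\}$. For $a\in\Delta$, the entries $x_a$ and $y_a$ cannot both be positions, as the corresponding factors would be distinct singletons. So one of them is $*$ and the other is a position $u_a$. Since the boxes intersect, $u_a\in U_a(x)\cup U_a(y)$. The inputs for $x$ and $y$ differ only at the positions $u_a$ with $a\in\Delta$.

Let $a_0=\min\Delta$, and compare the two executions during the rounds $(\min w,\min v_{a_0}]$. They start in the same state, so they make the same probes and receive the same answers until some $u_a$ is probed. The first such probe would be made by both executions, in a round in $(\min w,\min v_a]$. This contradicts $u_a\in U_a(x)\cup U_a(y)$.

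Hence both executions reach the same state after round $\min v_{a_0}$ and produce the same output there. But $v_{a_0}$ is exposed in both inputs and marked in exactly one. This contradicts accuracy and proves the claim.

By the claim, the boxes belonging to any one state have total probability at most $1$. Thus

$$\sum_x\Pr[\mathrm{Box}(x)]\le m.$$

Let $Y(x)=\sum_{a:\,x_a=*}|U_a(x)|/\ell$. For $0\le\eta\le1$, Bernoulli's inequality gives $1+\eta\varepsilon/(1-\varepsilon)\ge(1-\varepsilon)^{-\eta}\ge e^{\varepsilon\eta}$. By independence,

$$\frac{\Pr[\mathrm{Box}(x)]}{\Pr[x]}=\prod_{a:\,x_a=*}\Big(1+\frac{|U_a(x)|}{\ell}\cdot\frac{\varepsilon}{1-\varepsilon}\Big)\ge e^{\varepsilon Y(x)}.$$

It follows that $\mathbb E[e^{\varepsilon Y}]\le m$, and Jensen's inequality yields $\mathbb E[Y]\le(\ln m)/\varepsilon$.

At least $\ell-|U_a(x)|$ probes are charged to $v_a$. Summing over the indices $a$ with $x_a=*$, the expected number of probes charged to the children of $w$ is at least

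$$\ell\Big((B-1)(1-\varepsilon)-\frac{\ln m}{\varepsilon}\Big)\ \ge\ |w|\Big(1-\varepsilon-\frac{\varepsilon+\ln m}{\varepsilon B}\Big)\ \ge\ |w|\Big(1-\varepsilon-\frac1{4(p+1)}\Big),$$

where the last step uses (1).

*Summing over all nodes.* The preceding bound holds for every way of fixing the other variables that makes $w$ clear. By (2), the unconditional expected number of probes charged to the children of $w$ is at least

$$|w|\,(1-p\varepsilon)\Big(1-\varepsilon-\frac1{4(p+1)}\Big)\ \ge\ |w|\Big(1-\frac1{2(p+1)}\Big).$$

For each of the heights $1,\dots,p+1$, the nodes of that height partition $[0,T)$. So the expected number of charged probes is at least

$$(p+1)\,T\Big(1-\frac1{2(p+1)}\Big)=\Big(p+\frac12\Big)T.$$

Some input attains this value. ∎

**Remark 2.** The proof only compares executions over the same rounds. It therefore remains valid if the decision trees and the output function depend on the round number, that is, if the transducer has a free clock.

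**Theorem 2.** *Let $n,p\ge1$. The safety automaton $\mathfrak A_n$ has $3n+5$ states and alphabets of size $O(n^2)$, and Player $O$ wins its game with lookahead $d=2^n+1$. Let $\mathfrak T$ be a probing transducer with $S$ bits that wins $\Gamma_{d'}(L_n)$ for an arbitrary $d'$.*

1. *If $S\le 2^{\lfloor n/p\rfloor}/(16(p+1)^3)$, then for every positive multiple $T$ of $2^{\lfloor n/p\rfloor(p+1)}$, there is an input on which $\mathfrak T$ makes at least $(p+\frac12)T$ probes in the rounds $0,\dots,T-1$.*
2. *If $\mathfrak T$ has $p$ probes, then $S>d^{1/p}/(32(p+1)^3)$.*

*Proof.* Player $O$ wins by Lemma 2. By Lemma 3, $\mathfrak T$ is accurate up to every $T$. So Item 1 is Lemma 4 with $b=\lfloor n/p\rfloor$.

A transducer with $p$ probes violates the conclusion of Item 1, so it has $S>2^{\lfloor n/p\rfloor}/(16(p+1)^3)$. Item 2 follows from $2^{\lfloor n/p\rfloor}\ge2^{(n+1)/p-1}\ge d^{1/p}/2$. ∎

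## 6 Discussion

Let us compare the bounds in three settings: the games $L_n$, reachability conditions, and implementations of delay-aware strategies.

For $L_n$, Theorem 1 gives $O(pn^2\,2^{n/p})$ bits with $p$ taps, while Theorem 2 requires $\Omega(2^{n/p}/p^3)$ bits with $p$ probes. So a single family exhibits the whole tradeoff, as shown in Figure 1. The case $p=1$ says that, on this family, one freely chosen read per round saves at most a polynomial factor in the number of bits over a delay-oblivious strategy.

| taps or probes per round | bits of memory |
|---|---|
| a constant $p$ | $2^{n/p}$, up to factors polynomial in $n$ |
| $\lceil n^\gamma\rceil$, for fixed $0<\gamma<1$ | $2^{\Theta(n^{1-\gamma})}$ |
| $\lceil n/\log n\rceil$ | $n^{O(1)}$ |

*Figure 1: Memory needed to win the game of $L_n$, minimized over all constant lookaheads.*

For reachability conditions, we also obtain the order of the tradeoff in terms of the size of the automaton alone.

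**Corollary 2.** *Consider reachability automata with $N$ states and at most $N^2$ input letters whose game Player $O$ wins with some lookahead. Let $p\ge1$.*

1. *She always wins with $p$ taps and $O(pN^2\,2^{N/p})$ bits.*
2. *For $N=3n+6$, there is such an automaton, with $O(N)$ output letters, for which every winning transducer with $p$ probes has more than $2^{\lfloor n/(p+1)\rfloor}/(16(p+1)^3)$ bits, whatever the constant lookahead.*

*Hence $\Theta(N/\log N)$ probes per round are necessary and sufficient in the worst case to win with polynomially many bits.*

*Proof.* Item 1 is Theorem 1 with $d\le2^N$.

For Item 2, we modify $\mathfrak A_n$ so that the game ends after one $n$-segment. Add a new initial state, which moves to $\mathsf{acc}$ on a letter of rank less than $n$ and otherwise moves as $(n,1)$ does in $\mathfrak A_n$. Redirect all transitions on letters of rank $n$ that leave $\mathsf{idle}$ or a state $(j,1)$ to $\mathsf{acc}$. The target set is $\{\mathsf{acc}\}$.

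The strategy of Lemma 2 reaches $\mathsf{acc}$ in both of its cases, so Player $O$ wins. On a dyadic input, an accepting run agrees with the run of $\mathfrak A_n$ on $[0,2^n)$, apart from its initial state. Moreover, it reaches position $2^n$ in $\mathsf{idle}$ or in a state $(j,1)$. So it contains no escape, and all segments claimed in $[0,2^n)$ are marked. The proof of Lemma 3 now shows that every winning transducer is accurate up to $2^n$. Apply Lemma 4 with $b=\lfloor n/(p+1)\rfloor$ and $T=B^{p+1}\le2^n$.

Finally, $p=\lceil N/\log N\rceil$ makes the bound in Item 1 polynomial. If the bound in Item 2 is polynomial in $N$, then $p\ge n$ or $n/(p+1)=O(\log N)$. In both cases, $p=\Omega(N/\log N)$. ∎

We return to the cost left out of the state count of delay-aware strategies. Consider a winning delay-aware strategy for $L_n$ with an arbitrary block length $D$. Suppose it is executed by a deterministic machine that has read-only random access to the two current input blocks and writes each output block from left to right. Let $S$ bound the number of bits in its configuration, including the state of the strategy and the last letter written.

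Treating the reads between two consecutive outputs as one round turns this machine into a probing transducer with a clock and lookahead $2D$. By Remark 2, Item 1 of Theorem 2 applies, and we may take $T$ to be a multiple of $D$. Hence, if $S\le2^{\lfloor n/p\rfloor}/(16(p+1)^3)$, the machine reads at least $(p+\frac12)D$ letters while processing some block. With $S$ polynomial in $n$, this amounts to $\Omega(Dn/\log n)$ reads. Thus no choice of block length allows such a machine to have both polynomial workspace and a constant number of reads per output letter.

## 7 Conclusion

We have measured how often a strategy accesses its lookahead, a resource that separates delay-oblivious from delay-aware strategies. For parity conditions that can be won with lookahead $d$, the worst-case memory with $p$ reads per round is $d^{1/p}$ bits, up to factors polynomial in $p$ and in the size of the specification. Fixed taps attain this bound, and adaptive probes cannot improve its exponent.

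Several questions remain open. Theorem 1 increases the lookahead by up to $2d^{1-1/p}$, and we do not know whether the same memory bound holds without any increase. Our lower bound uses alphabets that grow with $n$ and counts probes of whole letters, so it would be interesting to obtain the exact exponent over a binary alphabet. Finally, one can ask for the corresponding tradeoff for succinct specifications such as LTL formulas, measured in the size of the formula.
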